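# Central Limit Theorems for Gibbs Samplers with Tame Target Densities using Only Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard errors for Gibbs sampler output are usually justified by proving geometric ergodicity, one model and one sampler at a time. We show that for a large class of targets this step can be replaced by a moment calculation. Suppose that the target density $\pi$ is positive, locally Lipschitz and tame, meaning definable in an o-minimal structure, as is any finite expression in arithmetic operations, exponentials and logarithms. Suppose also that $\pi$ has a moment of some positive order, and that each weighted score $(1+|x_i|)\,\partial_i\log\pi$ has a finite $q$-th moment. Consider any Harris ergodic Gibbs sampler that refreshes every continuous coordinate. We prove that if $f$ has a finite $r$-th moment and $1/q+1/r<1/2$, then the ergodic averages of $f$ satisfy a central limit theorem, and batch means estimates the asymptotic variance consistently. The condition does not involve the dimension, the blocking or the scan, and the constant $1/2$ cannot be increased. Discrete variables with finitely many values are allowed. As an illustration, we obtain valid standard errors for Bayes factor estimates in a mixture of Dirichlet processes centered at the $t$ distributions.

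*Key words and phrases:* batch means, Bayes factor, Dirichlet process, o-minimal structure, weak Poincaré inequality

## 1 Introduction

A flexible model for the meta-analysis of $K$ studies is the following:

$$\text{conditional on }\theta_i,\qquad Y_i\overset{\text{ind}}{\sim}\mathcal N(\theta_i,\sigma_i^2),\quad i=1,\dots,K,\tag{1.1a}$$

$$\text{conditional on }F,\qquad \theta_i\overset{\text{iid}}{\sim}F,\quad i=1,\dots,K,\tag{1.1b}$$

$$\text{conditional on }\mu,\lambda,\qquad F\sim\mathrm{DP}\big(M,\,t_d(\mu,\lambda^{-1})\big),\tag{1.1c}$$

$$\mu\sim\mathcal N(c_1,c_2)\quad\text{and}\quad\lambda\sim\mathrm{Gam}(c_3,c_4),\quad\text{independently}.\tag{1.1d}$$

The $\sigma_i$ are known, and (1.1c) is a Dirichlet process with precision $M$ whose base measure is a $t$ distribution. Let $m_h$ be the marginal likelihood of $h=(M,d)$. Doss and Hobert (2010) choose $h$ by running one Markov chain $X_1,X_2,\dots$ at a value $h_1$ and estimating each Bayes factor $m_h/m_{h_1}$ by

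$$\hat B(h,h_1)=\frac1n\sum_{j=1}^n W_h(X_j),\tag{1.2}$$

where $W_h$ is the Radon–Nikodym derivative of one prior with respect to the other.

An error margin for (1.2) rests on a central limit theorem (CLT). The usual sufficient condition has two parts: the function being averaged has a moment of order $2+\epsilon$, and the chain is geometrically ergodic (Chan and Geyer 1994). The first part is a calculation. The second normally calls for a drift function designed for the particular chain. Doss and Hobert found one for the parametric case $M=\infty$. They observed that none was available for (1.1), or for most samplers in everyday use, and they gave this as one reason why Monte Carlo errors are so seldom reported.

In this paper we show that the second part can be replaced by another moment calculation. Let $\pi$ be a positive, locally Lipschitz density on $\mathbb R^p$ with a moment of some positive order. Suppose that $\pi$ is *tame*. This property, defined in Section 2, holds whenever $\pi$ is given by a finite formula in powers, exponentials, logarithms, maxima and the like. Then every Harris ergodic Gibbs sampler that refreshes all coordinates satisfies a CLT for $f$, with consistent batch means, provided that

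$$E_\pi\big|(1+|x_i|)\,\partial_i\log\pi\big|^q<\infty\ \text{ for all }i,\qquad E_\pi|f|^r<\infty,\qquad \frac1q+\frac1r<\frac12 .\tag{1.3}$$

The target may be multimodal or heavy tailed, and the chain need not be geometrically ergodic. When $q$ can be taken arbitrarily large, as in (1.1), we recover the CLT for every $f$ with a moment of order $2+\epsilon$. The constant $1/2$ is best possible, and tameness cannot be dropped.

Earlier CLTs for Gibbs samplers rest mainly on drift conditions, geometric or polynomial (Jarner and Roberts 2002), that are verified model by model. For random effects models this work runs from Hobert and Geyer (1998) to de la Cruz and Humeniy (2026). Petrone et al. (1999) treat Dirichlet process mixtures with a fixed base measure. General convergence bounds are available under log-concavity (Ascolani et al. 2024). There are also results that transfer a known rate from one Markov process to another (Chlebicka et al. 2025; Gao et al. 2026; arXiv:2612.42881). We know of no earlier criterion of the form (1.3).

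Our proof uses weak Poincaré inequalities (Röckner and Wang 2001; Andrieu et al. 2022) and canonical paths (Diaconis and Stroock 1991). The closest geometric result is that of Valette and Valette (2021), who use families of arcs to prove the Poincaré inequality for Lebesgue measure on a bounded connected subanalytic domain. We need paths that are adapted to an arbitrary tame density, and that also avoid the places where the sampler takes short steps. Constructing them and turning them into a bound for a Markov chain (Lemmas 1–3) is the new part of the argument. The passage from that bound to a CLT uses standard tools.

Section 2 describes the targets and the samplers. Section 3 establishes a convergence rate, the CLT, and the sharpness of (1.3). Section 4 applies the results to (1.1), and Section 5 discusses their scope.

## 2 Tame Models and a Class of Gibbs Sampling Algorithms

### 2.1 Tame Densities

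An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^n$ with three properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its members in $\mathbb R^1$ are finite unions of points and intervals. We fix one such structure and call its members *tame*. A function is tame if its graph is, and a family of sets is tame if it consists of the sections of one tame set.

There is an o-minimal structure containing the exponential function (Wilkie 1996). There is also one that contains, in addition, the gamma function on $(0,\infty)$ and the normal distribution function (van den Dries and Speissegger 2000; Speissegger 1999). Tameness can therefore usually be read off the formula for an unnormalized posterior density.

We use five facts. The first four are in van den Dries (1998, chs. 1, 3, 6 and 7).

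**(T1)** Sets and functions defined from tame ones by finitely many arithmetic operations, inequalities, logical connectives and quantifiers over $\mathbb R$ are tame. This covers suprema, infima, inverses and derivatives. Tame sets are Borel.

**(T2)** A point can be selected from each member of a tame family of nonempty sets by a tame function of the index.

**(T3)** In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.

**(T4)** Let finitely many tame functions on a bounded tame set $\Omega\subset\mathbb R^p$ be given. Up to a null set, $\Omega$ is a finite disjoint union of cells $\{(x',x_p):x'\in B,\ a(x')<x_p<b(x')\}$, with $B,a,b$ tame, such that on each cell each function is nonincreasing in $x_p$ or nondecreasing in $x_p$. (Take a $C^1$ cell decomposition and refine it by the signs of the derivatives in $x_p$.)

The fifth is the Yomdin–Gromov theorem, in the form due to Pila and Wilkie (2006); see Bhardwaj and van den Dries (2022, Theorem 4.2).

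**(T5)** Let $\Omega\subset\mathbb R^p$ be bounded and tame, with positive volume, and let $\Phi$ be a bounded tame map on $\Omega$. Then $\Omega$ is covered by the images of finitely many tame $C^1$ maps $\phi:(0,1)^p\to\Omega$ such that $\phi$ and $\Phi\circ\phi$ are Lipschitz.

### 2.2 The Moment Condition and the Samplers

To allow discrete variables, we take the state space to be a finite disjoint union of *strata*. Each stratum is a copy of some $\mathbb R^p$, where $p$ may vary between strata. Positive parameters are put on the log scale, and parameters in an interval on the logit scale. Such changes do not affect a Gibbs sampler.

The target distribution $\Pi$ has Lebesgue density $\pi$ on each stratum. We write $\Pi f$ for the mean of $f$, $\|\cdot\|_r$ for the $L^r(\Pi)$ norm, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Pi)$, and $|\cdot|$ for the maximum norm. Positive constants $c$ and $C$ may change from line to line.

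**(A1)** On each stratum, $\pi$ is positive, locally Lipschitz and tame.

**(A2)** There are $q>1$ and $\eta>0$ such that, on each stratum,
$$\int|x|^\eta\,\pi\,dx<\infty\qquad\text{and}\qquad\int\big|(1+|x_i|)\,\partial_i\log\pi\big|^q\,\pi\,dx<\infty\quad\text{for all }i.$$

To interpret (A2), suppose that the full conditional distribution of $x_i$ is normal with standard deviation $s_i$. Then $\partial_i\log\pi$ is a standard normal variable divided by $s_i$. So (A2) concerns the ratio of the size of a coordinate to the size of its Gibbs step.

Let $P_1,\dots,P_J$ be Markov kernels that are reversible with respect to $\Pi$ and positive semidefinite on $L^2(\Pi)$. A Gibbs update has both properties, because it is an orthogonal projection. So does any data augmentation step, and so does a random walk Metropolis update with normal increments (Baxendale 2005). The sampler $P$ is either the fixed scan $P_1\cdots P_J$ or a random scan $\sum_j a_jP_j$ with fixed probabilities $a_j>0$.

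We say that $P_j$ *refreshes* the coordinate $x_i$ of a stratum if, on that stratum, $P_j(x,\cdot)$ does not depend on $x_i$. A Gibbs update of a block refreshes every coordinate in the block. We assume one of the following.

**(A3)** The kernel $P$ is Harris ergodic, that is, $P^n(x,\cdot)\to\Pi$ in total variation for every $x$. Each coordinate of each stratum is refreshed by some $P_j$.

**(A3′)** The kernel $P$ is Harris ergodic, and (A2) holds with $\eta=q+2$. For each coordinate of each stratum, some $P_j$ either refreshes it or acts on that stratum as a one-dimensional random walk Metropolis update of it, with centered normal increments of fixed variance.

Harris ergodicity holds, for example, when $P$ has an everywhere positive transition density (Tierney 1994). Put $\kappa_0=q/2$ under (A3) and $\kappa_0=q/3$ under (A3′).

## 3 Convergence Rates and Valid Estimates of Variability

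### 3.1 A Polynomial Rate of Convergence

**Theorem 1** *Assume (A1), (A2), and either (A3) or (A3′). For every $\kappa\in(0,\kappa_0)$ and $r\in(2,\infty]$ there is a constant $C$ such that*
$$\|P^nf-\Pi f\|_2\le C\,n^{-\kappa(1/2-1/r)}\,\|f\|_r\qquad\text{for all }f\in L^r(\Pi)\text{ and }n\ge1.\tag{3.1}$$
*The same bound holds for the adjoint $P^*$.*

The proof needs three lemmas. The first says that a tame density splits into finitely many pieces without serious bottlenecks. Within a piece, all the mass can be moved to a common random point with bounded congestion, apart from a logarithmic factor $\Lambda$. Moreover, few paths ever visit the set where a prescribed function $R$ is small.

**Lemma 1** *Let $\Omega\subset\mathbb R^p$ be bounded and tame. Let $w:\Omega\to(0,\infty)$ be tame and integrable, let $R:\Omega\to[0,1]$ be tame, and let $\Phi$ be a bounded tame map on $\Omega$. Up to a null set, $\Omega$ is a finite disjoint union of tame sets $A$ with the following property. There are a constant $C$, a Borel function $\Lambda:A\to[1,\infty)$, and a tame map $(t,x,v)\mapsto\gamma_t(x,v)$ from $[0,1]\times A\times(\frac13,\frac23)^p$ to $A$ such that, for $V$ uniform on $(\frac13,\frac23)^p$:*

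*(a) $\gamma_0(x,v)=x$, and $\gamma_1(x,v)$ does not depend on $x$;*

*(b) $t\mapsto\Phi(\gamma_t(x,v))$ is $C$-Lipschitz for all $x$ and $v$;*

*(c) $\int_A\Lambda^n\,dx<\infty$ for every $n$;*

*(d) for every Borel function $G\ge0$,*
$$\int_A E\Big[\int_0^1G(\gamma_t(x,V))\,dt\Big]\frac{w(x)}{\Lambda(x)}\,dx\le C\int_\Omega Gw\,dx;$$

*(e) for every $\delta>0$,*
$$\int_A\Pr\Big\{\inf_tR(\gamma_t(x,V))<\delta\Big\}\frac{w(x)}{\Lambda(x)}\,dx\le C\int_{\{R<\delta\}}w\,dx.$$

**Proof** We use induction on $p$. For $p=0$ the space is a point of unit volume, and we take the constant path and $\Lambda=1$. Now let $p\ge1$. We may assume that $\Omega$ has positive volume.

*Reduction to the case where $\Phi$ is the identity.* Take the maps $\phi$ of (T5), and partition $\Omega$ into tame sets $\Omega_\phi$ contained in their images. By (T2), there is a tame set $D_\phi$ that $\phi$ maps bijectively onto $\Omega_\phi$. Delete from $D_\phi$ the points where $\det\phi'=0$. By the area formula, their image is null, and $\phi$ carries the density $(w\circ\phi)|\det\phi'|$ on $D_\phi$ to the density $w$ on $\Omega_\phi$.

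Apply the identity case to this density and to $R\circ\phi$, and transport the sets, the paths and $\Lambda$ by $\phi$. Properties (a), (d) and (e) are preserved. Property (b) holds because $\Phi\circ\phi$ is Lipschitz, and (c) holds because $\det\phi'$ is bounded.

*Passing to dimension $p-1$.* Let $\Phi$ be the identity. By (T4), and a reflection if necessary, we may assume that $\Omega$ is one cell, that $w$ is nonincreasing in $x_p$, and that $R$ is monotone in $x_p$. Write points as $(x',s)$, where $s=x_p-a(x')$, and let $H$ be an upper bound for $b-a$. Define
$$w^*(x')=\sup_s\,s\,w(x',s).$$
By monotonicity, $w^*(x')\le\int w(x',s)\,ds$. After a tame null set is deleted from $B$, the function $w^*$ is therefore finite, positive, tame and integrable. It stands in for the marginal density, which need not be tame.

By (T2), choose a tame function $\xi=\xi(x')\in(0,b-a)$ with $\xi\,w(x',\xi)\ge w^*(x')/2$. Let $\ell(s)=1+\log^2s$. Using $w\le w^*/s$ for the first bound and monotonicity for the second, we get
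$$\int\frac{w(x',s)}{\ell(s)}\,ds\le4w^*(x'),\qquad w^*(x')\le2\xi\,w(x',s)\quad\text{for }s\le\xi.\tag{3.2}$$
Let $U$ be uniform on $(\frac13,\frac23)$, and for $G\ge0$ put $G^*(x')=E\,G(x',\xi U)$. The second bound gives
$$w^*(x')\,G^*(x')\le6\int G(x',s)\,w(x',s)\,ds.\tag{3.3}$$

Define $R^*(x')=\inf\{R(x',s):\xi/3\le s\le2\xi/3\}$. If $R^*(x')<\delta$, then by monotonicity $R(x',\cdot)<\delta$ on all of $(0,\xi/3)$ or on all of $(2\xi/3,\xi)$. By (3.2), each of these intervals has $w$-mass at least $w^*(x')/6$. Hence
$$\int_{\{R^*<\delta\}}w^*\,dx'\le6\int_{\{R<\delta\}}w\,dx.\tag{3.4}$$

*The paths.* Apply the induction hypothesis on $B$ to $w^*$, $R^*$ and $\Phi^*(x')=(x',a(x'),\xi(x'))$. Let $A^*$ be one of the resulting sets, with its $\Lambda^*$, $\gamma^*$ and $V^*$. Let $A$ be the part of the cell above $A^*$. Put $\Lambda(x',s)=\Lambda^*(x')\ell(s)$ and $V=(V^*,U)$, with $U$ independent of $V^*$.

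The path from $(x',s)$ has two phases. The first lasts for time $H$. During it $x'$ is fixed, while $s$ moves at unit speed to $\xi(x')U$ and then rests. In the second phase the path is $(\gamma_t^*,\,\xi(\gamma^*_t)U)$, $0\le t\le1$. Rescaling the total time to $[0,1]$ changes only constants. Properties (a) and (c) are immediate, and (b) follows from the choice of $\Phi^*$.

To prove (d), fix $x'$ and give the starting values $s$ the density $w(x',s)/\ell(s)$. Consider the mass that moves through a level $y$ in the first phase. If $y\le\xi$, it is at most $4w^*(x')\le8Hw(x',y)$, by (3.2). If $y>\xi$, only starting values $s\ge y$ contribute, so it is at most $Hw(x',y)$. Since $\Lambda^*\ge1$, the time spent moving contributes at most $8H\int Gw$ to the left side of (d). By (3.2) and (3.3), the time spent resting contributes at most $24H\int Gw$.

For the second phase, integrate out $s$ using (3.2), and apply (d) in dimension $p-1$ to $G^*$. The contribution is at most $4C\int G^*w^*$, which is at most $24C\int Gw$ by (3.3).

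To prove (e), note that in the first phase $R$ is smallest at an endpoint, by monotonicity. Along the whole path, therefore,
$$R\ge\min\Big\{R(x),\ \inf_tR^*(\gamma^*_t)\Big\}.$$
So the left side of (e) is at most $\int_{\{R<\delta\}}w+4C\int_{\{R^*<\delta\}}w^*$, and (3.4) completes the proof. $\square$

In the next two lemmas, $\pi$ is a positive, locally Lipschitz, integrable, tame function on the cube $Q=(0,1)^p$, and for some $q>1$,
$$\int_Q|\nabla\log\pi|^q\,\pi\,dx<\infty.\tag{3.5}$$
For $x\in Q$ and $0<\delta\le1$, put
$$Q(x,\delta)=\{y\in Q:|y-x|<\delta\},\qquad L(x,\delta)=\{y\in Q(x,\delta):\pi(y)<\pi(x)/2\}.$$

**Lemma 2** *For every $u\in\mathbb R^p$,*
$$\int_Q\mathbf 1\{x+u\in Q,\ \pi(x+u)<\pi(x)/2\}\,\pi(x)\,dx\le C|u|^q.\tag{3.6}$$
*Moreover, there is a tame function $R:Q\to[0,1]$ such that*
$$\operatorname{vol}L(x,\delta)\le\frac{(\delta/2)^p}{8(p+1)}\ \text{ for }\delta<R(x),\qquad\int_{\{R<\delta\}}\pi\,dx\le C\delta^q\ \text{ for }\delta\le1.\tag{3.7}$$

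**Proof** Let $g=\pi^{1/q}$. By (3.5), $\nabla g\in L^q(dx)$. On the set in (3.6) we have $\pi(x)\le C|g(x+u)-g(x)|^q$. Since $Q$ is convex, the integral of $|g(x+u)-g(x)|^q$ over $Q\cap(Q-u)$ is at most $C|u|^q\int|\nabla g|^q$. This proves (3.6).

Volumes need not be tame functions, so we define $R$ through inscribed cubes. Let $E_0=\delta^{-1}(L(x,\delta)-x)\subset[-1,1]^p$. For $c>0$ define
$$E_i=\{y:y+[0,c]e_i\subset E_{i-1}\},\qquad i=1,\dots,p,$$
where $e_i$ is the $i$-th unit vector. By (T3), a line in direction $e_i$ meets $E_{i-1}$ in at most $N_0$ components, with $N_0$ independent of the line and of $x$, $\delta$ and $c$. Passing to $E_i$ removes length at most $c$ from each component. So if $E_p$ is empty, then $\operatorname{vol}E_0\le p2^{p-1}N_0c$. Fix $c$ so that this bound equals $2^{-p}/(8(p+1))$.

Call $\delta$ *bad* for $x$ if $E_p$ is nonempty, that is, if $L(x,\delta)$ contains a closed axis-parallel cube of side $c\delta$. Let $R(x)$ be the infimum of the bad values, or $1$ if there are none. Then $R$ is tame and the first part of (3.7) holds.

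If $R(x)<\delta$, some bad value lies in an interval $(\delta_j/2,\delta_j]$, where $\delta_j=2^{-j}\delta$ and $j\ge0$. Then $\operatorname{vol}L(x,\delta_j)\ge(c\delta_j/2)^p$. Integrating (3.6) over $|u|<\delta_j$ gives
$$\int\operatorname{vol}L(x,\delta_j)\,\pi(x)\,dx\le C\delta_j^{p+q}.$$
Markov's inequality now yields $\int_{\{R<\delta\}}\pi\le C\sum_j\delta_j^q\le C\delta^q$. $\square$

For a Borel function $f$ on $Q$, put
$$\chi(z,z')=\big(f(z)-f(z')\big)^2\min\{\pi(z),\pi(z')\},$$
with $\chi=0$ if either point is outside $Q$. Define
$$D(z)=\frac1\delta\sum_{i=1}^p\int_{-2\delta}^{2\delta}\chi(z,z+te_i)\,dt,\qquad\mathcal E_\delta(f)=\int_QD(z)\,dz.$$
Up to a constant factor, $\mathcal E_\delta$ is the Dirichlet form of a coordinatewise Metropolis chain with steps of order $\delta$.

**Lemma 3** *There is a finite Borel partition of $Q$ with the following property. For each $\epsilon>0$ there is a constant $C$ such that, whenever $|f|\le1$ and $0<\delta\le\frac12$, some function $f_0$ that is constant on each piece satisfies*
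$$\int_Q(f-f_0)^2\pi\,dx\le C\delta^{-\epsilon}\big(\delta^{-2}\mathcal E_\delta(f)+\delta^q\big).\tag{3.8}$$

**Proof** Apply Lemma 1 with $w=\pi$, with $R$ from Lemma 2, and with $\Phi$ the identity. The resulting partition does not depend on $f$ or $\delta$. Let $\tilde f(x)$ be the smallest median of $f$ under the uniform distribution on $Q(x,\delta/2)$. Every side of this box has length at least $\delta/2$.

*The function $\tilde f$ is close to $f$.* For at least half of the points $y\in Q(x,\delta/2)$ we have $|f(x)-f(y)|\ge|f(x)-\tilde f(x)|$. Hence
$$\int(f-\tilde f)^2\pi\le C\delta^{-p}\int_{|u|<\delta/2}\int_{Q\cap(Q-u)}\big(f(x+u)-f(x)\big)^2\pi(x)\,dx\,du.$$
Let $z_i=x+(u_1,\dots,u_i,0,\dots,0)$, which lies in $Q$. If $\pi(z_i)\ge\pi(x)/2$ for all $i$, the integrand is at most $2p\sum_i\chi(z_{i-1},z_i)$. By (3.6), the remaining $x$ contribute at most $C\delta^q$ to the inner integral. Therefore
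$$\int(f-\tilde f)^2\pi\le C\mathcal E_\delta(f)+C\delta^q.\tag{3.9}$$

*The function $\tilde f$ varies slowly.* Define
$$G(x)=\frac1{\pi(x)\,\delta^p}\int_{Q(x,\delta)}D(z)\,dz,\qquad\text{so that}\qquad\int G\pi\le2^p\,\mathcal E_\delta(f).$$
We claim that, for $x,x'\in Q$,
$$\big(\tilde f(x)-\tilde f(x')\big)^2\le C\,G(x)\qquad\text{if }\delta<R(x)\text{ and }|x'-x|\le\delta/2.\tag{3.10}$$
Let $Y$ and $Y'$ be independent and uniform on $Q(x,\delta/2)$ and $Q(x',\delta/2)$. For $0\le i\le p$, put $Z_i=(Y'_1,\dots,Y'_i,Y_{i+1},\dots,Y_p)$. Each $Z_i$ lies in $Q(x,\delta)$ and has density at most $(2/\delta)^p$. By (3.7), the probability that some $Z_i$ is in $L(x,\delta)$ is at most $1/8$. By the definition of a median, $|f(Y)-f(Y')|\ge|\tilde f(x)-\tilde f(x')|$ with probability at least $1/4$. So with probability at least $1/8$,
$$\pi(x)\big(\tilde f(x)-\tilde f(x')\big)^2\le2p\sum_{i=1}^p\chi(Z_{i-1},Z_i).$$
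The pair $(Z_{i-1},Y_i')$ has density at most $(2/\delta)^{p+1}$. The expectation of the right side is therefore at most $C\pi(x)G(x)$, which proves (3.10).

*Following the paths.* Fix a piece $A$ and a path $\gamma_t=\gamma_t(x,v)$ with $\inf_tR(\gamma_t)\ge2\delta$. By (b), we can divide $[0,1]$ into $N\le C/\delta$ equal intervals, on each of which the path has diameter at most $\delta/2$. By (3.10), the change in $\tilde f(\gamma_\cdot)$ across one interval is at most $C\,G(\gamma_t)^{1/2}$ for every $t$ in that interval. Average over $t$, sum over the intervals, and use the Cauchy–Schwarz inequality to get
$$\big(\tilde f(x)-\tilde f(\gamma_1)\big)^2\le C\delta^{-2}\int_0^1G(\gamma_t)\,dt.$$
For all other paths the left side is at most $4$. Properties (d) and (e), together with (3.7), now give
$$E\int_A\big(\tilde f(x)-\tilde f(\gamma_1)\big)^2\,\frac{\pi(x)}{\Lambda(x)}\,dx\le C\big(\delta^{-2}\mathcal E_\delta(f)+\delta^q\big).$$
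By (a), $\gamma_1$ depends only on $V$. So the same bound holds with $\tilde f(\gamma_1)$ replaced by some constant $c_A\in[-1,1]$.

*Removing $\Lambda$.* By (3.5), $\pi\in W^{1,1}(Q)$, so $\pi\in L^{1+1/p}(dx)$ by Sobolev's inequality. Hölder's inequality and (c) show that $\int_A\Lambda^n\pi<\infty$ for all $n$. Hence $\{\Lambda>\delta^{-\epsilon}\}$ has $\pi$-mass at most $C\delta^q$. On the rest of $A$ we have $1\le\delta^{-\epsilon}/\Lambda$. Taking $f_0=c_A$ on each $A$ and using (3.9), we obtain (3.8). $\square$

**Proof of Theorem 1** *Moving to the cube.* Fix $q'\in(1,q)$. For a positive integer $m$, substitute
$$x_i=\psi(z_i),\qquad\psi(z)=(1-z)^{-m}-z^{-m},$$
in every coordinate. If $b=\min(z,1-z)$, then $1+|\psi|\asymp b^{-m}$, $\psi'\asymp b^{-m-1}$ and $|\psi''|\le Cb^{-m-2}$. The new density is tame, and its $i$-th score satisfies
$$\Big|\psi'(z_i)\,\partial_i\log\pi(x)+\frac{\psi''(z_i)}{\psi'(z_i)}\Big|\le C(1+|x_i|)^{1/m}\Big\{(1+|x_i|)\,|\partial_i\log\pi(x)|+1\Big\}.$$
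For large $m$, (A2) and Hölder's inequality give (3.5) with exponent $q'$. From now on $\pi$ denotes the density in the new coordinates, and we use Lemma 3 on each stratum.

*Comparison with the sampler.* Put $\mathcal D(f)=\sum_j\langle f,(I-P_j)f\rangle$. Since the spectrum of $P_j$ lies in $[0,1]$,
$$\|f-P_jf\|_2^2\le\langle f,(I-P_j)f\rangle\le\|f\|_2^2-\|P_jf\|_2^2.\tag{3.11}$$
Let $|f|\le1$. Suppose that $P_j$ refreshes coordinate $i$, and let $z'=z+te_i$. Then $P_jf(z)=P_jf(z')$, so
$$\chi(z,z')\le2(f-P_jf)^2(z)\,\pi(z)+2(f-P_jf)^2(z')\,\pi(z').$$
The $i$-th term of $\mathcal E_\delta(f)$ is thus at most $16\,\mathcal D(f)$. Under (A3) it follows that $\mathcal E_\delta(f)\le C\mathcal D(f)$.

Under (A3′), $P_j$ may instead be a Metropolis update of coordinate $i$. Since $\psi'\ge1$, the proposal densities from $z$ to $z'$ and back are bounded below when $|\psi(z_i)-\psi(z_i')|\le1$. Such pairs contribute at most $C\delta^{-1}\langle f,(I-P_j)f\rangle$ to $\mathcal E_\delta(f)$. For any other pair with $|t|\le2\delta$, the point $z_i$ is within $C\delta^{1/(m+1)}$ of $0$ or $1$. Because $\eta=q+2$, this event has probability at most $C\delta^{(q+2)m/(m+1)}$, which is at most $C\delta^{q'+2}$ if $m$ is large. Hence $\mathcal E_\delta(f)\le C\delta^{-1}\mathcal D(f)+C\delta^{q'+2}$.

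Put $\beta=2$ under (A3) and $\beta=3$ under (A3′). In both cases Lemma 3 gives
$$\|f-f_0\|_2^2\le C\delta^{-\epsilon}\big(\delta^{-\beta}\mathcal D(f)+\delta^{q'}\big),\tag{3.12}$$
where $f_0$ belongs to a fixed finite-dimensional space of step functions.

*Joining the pieces.* If $\mathcal D(f_0)=0$, then $Pf_0=f_0$, so $f_0$ is almost surely constant by ergodicity. By finite dimensionality,
$$\operatorname{Var}(f_0)\le C\mathcal D(f_0)\le2C\mathcal D(f)+2CJ\|f-f_0\|_2^2.$$
So (3.12) also holds with $\operatorname{Var}(f)$ on the left.

*A weak Poincaré inequality for $P$.* Let $\Delta(f)=\|f\|_2^2-\|Pf\|_2^2$. For a random scan, convexity and (3.11) give $\Delta(f)\ge(\min_ja_j)\,\mathcal D(f)$. For a fixed scan, put $g_J=f$, $g_{j-1}=P_jg_j$ and $\Delta_j=\|g_j\|_2^2-\|g_{j-1}\|_2^2$. By (3.11),
$$\langle f,(I-P_j)f\rangle^{1/2}\le\langle g_j,(I-P_j)g_j\rangle^{1/2}+\|f-g_j\|_2\le\sum_{l\ge j}\Delta_l^{1/2}\le\big(J\Delta(f)\big)^{1/2}.$$
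In both cases $\mathcal D(f)\le C\Delta(f)$. Choose $q'$ and $\epsilon$ so that $(q'-\epsilon)/(\beta+\epsilon)\ge\kappa$, and put $s=C\delta^{-\beta-\epsilon}$. We obtain
$$\operatorname{Var}(f)\le s\,\Delta(f)+Cs^{-\kappa}\qquad\text{for }|f|\le1.\tag{3.13}$$
After $C$ is enlarged, this holds for all $s>0$, because $\operatorname{Var}(f)\le1$.

*Decay.* The rest is standard (Andrieu et al. 2022). Let $|f|\le1$ and $v_n=\operatorname{Var}(P^nf)$; we may assume that all $v_n$ are positive. Apply (3.13) to $P^nf$ with $s=(2C/v_n)^{1/\kappa}$. This gives $v_n-v_{n+1}\ge c\,v_n^{1+1/\kappa}$. By convexity, $v_{n+1}^{-1/\kappa}-v_n^{-1/\kappa}\ge c/\kappa$. Hence $v_n\le Cn^{-\kappa}$, which is (3.1) for $r=\infty$.

If $r<\infty$ and $\|f\|_r=1$, truncating $f$ at level $T$ gives
$$\|P^nf-\Pi f\|_2\le CTn^{-\kappa/2}+T^{1-r/2},$$
and we take $T=n^{\kappa/r}$. Finally, $P^*$ is a scan of the same kernels, so (3.13) and its consequences hold for $P^*$ too. $\square$

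### 3.2 The Central Limit Theorem and Standard Errors

Let $X_0,X_1,\dots$ be a chain with kernel $P$, and let $\bar f_n=n^{-1}\sum_{j=1}^nf(X_j)$. If a run of length $n=ab$ is divided into $a$ consecutive batches of length $b$, with averages $\bar f^{(1)},\dots,\bar f^{(a)}$, the batch means estimate is
$$\hat\sigma^2=\frac b{a-1}\sum_{l=1}^a\big(\bar f^{(l)}-\bar f_n\big)^2.$$

**Theorem 2** *Assume (A1) and (A2), and let $f\in L^r(\Pi)$, where $2<r\le\infty$. Suppose that (A3) holds and $1/q+1/r<1/2$, or that (A3′) holds and $3/q+2/r<1$. Then the series*
$$\sigma_f^2=\operatorname{Var}\big(f(X_0)\big)+2\sum_{n\ge1}\operatorname{Cov}\big(f(X_0),f(X_n)\big),\tag{3.14}$$
*computed under stationarity, converges absolutely. For every initial distribution,*
$$n^{1/2}(\bar f_n-\Pi f)\xrightarrow{\ d\ }\mathcal N(0,\sigma_f^2),$$
*and $\hat\sigma^2\to\sigma_f^2$ in probability whenever $a\to\infty$ and $b\to\infty$.*

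**Proof** Assume that $\Pi f=0$, and at first that the chain is stationary. The hypothesis says that $\kappa_0(1/2-1/r)>1/2$. By Theorem 1, $\|P^nf\|_2$ and $\|P^{*n}f\|_2$ are $O(n^{-\rho})$ for some $\rho\in(\frac12,1)$. Thus
$$|\langle f,P^nf\rangle|\le\|P^{*\lfloor n/2\rfloor}f\|_2\,\|P^{\lceil n/2\rceil}f\|_2=O(n^{-2\rho}),$$
and (3.14) converges absolutely.

We also have $\sum_nn^{-3/2}\|\sum_{j<n}P^jf\|_2<\infty$. Under this condition, Maxwell and Woodroofe (2000) show that there is a square integrable martingale $S_n=\sum_{j=1}^nH(X_{j-1},X_j)$ with $E(n\bar f_n-S_n)^2=o(n)$. Necessarily $EH^2=\sigma_f^2$. The CLT for martingales with stationary ergodic increments gives the first limit.

Put $Z_l=b^{1/2}\bar f^{(l)}$ and $Z_l'=b^{-1/2}(S_{lb}-S_{(l-1)b})$. Then
$$\frac{a-1}a\,\hat\sigma^2=\frac1a\sum_lZ_l^2-b\bar f_n^2.$$
The last term has mean $O(1/a)$, and $E|Z_l^2-Z_l'^2|\to0$ uniformly in $l$. So it suffices to show that $a^{-1}\sum_lZ_l'^2\to\sigma_f^2$ in $L^1$.

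Let $v(x)=E[H(X_0,X_1)^2\mid X_0=x]$. Given the chain up to time $(l-1)b$, the conditional mean of $Z_l'^2$ is $b^{-1}\sum_{j<b}P^jv(X_{(l-1)b})$. By the mean ergodic theorem, this tends to $\sigma_f^2$ in $L^1$, uniformly in $l$.

The variables $Z_1'^2$ are uniformly integrable in $b$, since they have mean $\sigma_f^2$ and converge in law to $\sigma_f^2\chi_1^2$. Truncate each $Z_l'^2$ at level $T$ and use the orthogonality of martingale differences. This shows that the average of the $Z_l'^2$, each centered by its conditional mean, has $L^1$ norm at most
$$Ta^{-1/2}+2\sup_bE\big[Z_1'^2\,\mathbf 1\{Z_1'^2>T\}\big].$$
Letting $a\to\infty$ and then $T\to\infty$ proves consistency.

Now let the initial distribution be arbitrary. By Harris ergodicity, the law of $(X_N,X_{N+1},\dots)$ approaches the stationary law in total variation as $N\to\infty$. For fixed $N$, replacing the first $N$ values of $f$ by zero changes $n^{1/2}\bar f_n$ and $\hat\sigma$ by amounts that tend to zero. Both limits therefore persist. $\square$

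When $\sigma_f>0$, it follows that $\bar f_n\pm1.96\,\hat\sigma n^{-1/2}$ is an asymptotically valid 95% confidence interval. The following special case will often be enough.

**Corollary 1** *Assume (A1), and suppose that $|x|$ and $|\nabla\log\pi|$ have moments of all orders under $\Pi$. Under (A3) or (A3′), the conclusions of Theorem 2 hold for every $f$ that has a moment of order $2+\epsilon$ for some $\epsilon>0$.*

Indeed, (A2) then holds for all $q$ and $\eta$.

### 3.3 Sharpness of the Conditions

A single $t$-distributed random effect shows that (1.3) cannot be improved. Let $\theta\sim t_d$ and $y\mid\theta\sim\mathcal N(\theta,1)$, and consider the fixed scan Gibbs sampler for the joint distribution of $(\theta,y)$. Conditions (A1) and (A3) hold. Since $y-\theta$ is standard normal and independent of $\theta$, the moments in (A2) are finite for all $q<d$ and $\eta<d$.

Far from the origin this chain resembles a random walk, a phenomenon studied by Papaspiliopoulos and Roberts (2008). Related thresholds for Metropolis algorithms appear in Jarner and Roberts (2007) and Brešar et al. (2025).

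**Theorem 3** *For this sampler, let $f=|\theta|^\alpha\mathbf 1\{|\theta|>1\}$ with $0\le\alpha<d/2$. Then $n^{1/2}(\bar f_n-\Pi f)$ has a centered normal limit if and only if $2\alpha+2<d$. Consequently, if $q>1$, $r\in(2,\infty]$ and $1/q+1/r>1/2$, there are a sampler satisfying (A1)–(A3) and a function in $L^r(\Pi)$ for which the CLT fails.*

**Proof** If $2\alpha+2<d$, apply Theorem 2 with $q$ just below $d$ and $r$ just below $d/\alpha$, taking $r=\infty$ if $\alpha=0$.

Suppose that $2\alpha+2\ge d$, and put $g=f-\Pi f$. Choose a compact interval $I$ outside which $g\ge c|\theta|^\alpha$. The $\theta$-values form a Markov chain with a positive continuous transition density. Its kernel is therefore at least $\epsilon\mathbf 1_I(\theta)\nu(\cdot)$ for some $\epsilon>0$ and some probability measure $\nu$. Let $\tau$ be the first regeneration time of the corresponding split chain. For $g\in L^2(\Pi)$, the CLT implies
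$$E_\nu\Big(\sum_{j<\tau}g(\theta_j)\Big)^2<\infty$$
(Chen 1999, ch. II; Bednorz et al. 2008). The number of visits to $I$ before $\tau$ is geometric, and $g$ is bounded on $I$ and positive elsewhere. So the same bound would hold for $|g|$. The occupation formula for a regeneration tour would then give
$$\int|g|\,G\,d\Pi<\infty,\qquad\text{where }G(\theta)=E_\theta\sum_{j<\tau}|g(\theta_j)|.\tag{3.15}$$

We show that (3.15) is false. Write $t_d$ also for the standard $t$ density. Given $y$, the variable $z=\theta-y$ has density proportional to $e^{-z^2/2}\,t_d(y+z)/t_d(y)$. The logarithm of the last ratio is at most $C|z|$ in absolute value, and at most $C|z|/(1+|y|)$ when $|z|\le|y|/2$. It follows that
$$E\big[(\theta_1-\theta_0)^2\mid\theta_0\big]\le C,\qquad\big|E[\theta_1-\theta_0\mid\theta_0]\big|\le\frac C{1+|\theta_0|}.$$
Start at a large $|\theta_0|$, and stop the chain when it first falls below $|\theta_0|/2$ in absolute value. Over $c\theta_0^2$ steps, the accumulated drift is at most $Cc|\theta_0|$ and the martingale part has variance at most $Cc\,\theta_0^2$. For small $c$, Kolmogorov's inequality shows that with probability at least $1/2$ the chain is not stopped during these steps. On that event it does not regenerate. Thus $G(\theta)\ge c|\theta|^{\alpha+2}$ for large $|\theta|$. This contradicts (3.15), since $t_d$ has no moment of order $2\alpha+2$.

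For the last assertion, take $d$ slightly larger than $q$. Take $\alpha$ slightly smaller than $d/r$, or $\alpha=0$ if $r=\infty$. $\square$

*Tameness cannot be dropped.* Let $\Pi=\sum_{j\ge1}2^{-j}\mathcal N\big((j^2,j^2),I_2\big)$. Its density is smooth and positive, and it has moments of all orders. So does its score, which is a conditional expectation of a standard normal vector.

Let $T$ be the transition operator of the first coordinate under the fixed scan Gibbs sampler. It is reversible and positive semidefinite. Put $f=\mathbf 1\{x_1>0\}$ and $u_j=\mathbf 1\{x_1>j^2+j\}$. Then $\operatorname{Cov}(f,u_j)\ge c2^{-j}$, while
$$\langle u_j,(I-T)u_j\rangle=E\operatorname{Var}(u_j\mid x_2)\le\Pr\{j^2+j\text{ separates }x_1\text{ and }x_2\}\le2e^{-j^2/2}.$$
By the spectral theorem and the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(f,u_j)^2\le\langle u_j,(I-T)u_j\rangle\sum_{n\ge0}\operatorname{Cov}\big(f(X_0),f(X_n)\big).$$
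Letting $j\to\infty$ shows that (3.14) diverges, although $f$ is bounded.

## 4 Illustration: Bayes Factors in a Dirichlet Process Model for Meta-Analysis

We return to (1.1), with $M_1$ and $d_1$ finite. Integrating out $F$ leaves a partition of the studies into $k$ clusters $S_1,\dots,S_k$, with distinct effects $\phi_1,\dots,\phi_k$. Attach to each cluster a variable $\omega_l\sim\mathrm{Gam}(d_1/2,d_1/2)$, with $\phi_l\sim\mathcal N(\mu,(\lambda\omega_l)^{-1})$ conditionally. Each partition is a stratum, with coordinates $(\phi,\mu,\log\lambda,\log\omega)$.

We consider a fixed scan sampler with two stages.

1. Reallocate studies $1,\dots,K$ in turn by Algorithm 8 of Neal (2000), drawing the auxiliary pairs $(\phi,\omega)$ from the base measure.
2. Given the partition, draw $\omega$, then $\lambda$, then $(\phi,\mu)$ from their full conditional distributions, which are gamma or normal.

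The second stage is the block sampler of Doss and Hobert (2010), applied to the clusters.

Let $a_M(k)=M^k\Gamma(M)/\Gamma(M+K)$ and $a_\infty(k)=\mathbf 1\{k=K\}$, and let $t_\infty$ be the standard normal density. The weight in (1.2) is (Doss 2012)
$$W_h=\frac{a_M(k)}{a_{M_1}(k)}\prod_{l=1}^k\frac{t_d\big(\lambda^{1/2}(\phi_l-\mu)\big)}{t_{d_1}\big(\lambda^{1/2}(\phi_l-\mu)\big)}.$$

**Corollary 2** *Run this sampler with $M_1,d_1\in(0,\infty)$, any proper priors (1.1d), any data and any starting point. The conclusions of Theorem 2 hold for every function with a posterior moment of order $2+\epsilon$ for some $\epsilon>0$. In particular, for every $h\in(0,\infty]^2$, the quantity $n^{1/2}\big(\hat B(h,h_1)-m_h/m_{h_1}\big)$ is asymptotically normal, and batch means estimates its limiting variance consistently.*

**Proof** On each stratum, $\pi$ is proportional to
$$\lambda^{c_3+k/2}\,e^{-c_4\lambda-(\mu-c_1)^2/(2c_2)}\prod_{l=1}^k\omega_l^{(d_1+1)/2}\exp\Big\{-\frac12\Big[d_1\omega_l+\lambda\omega_l(\phi_l-\mu)^2+\sum_{i\in S_l}\frac{(y_i-\phi_l)^2}{\sigma_i^2}\Big]\Big\},$$
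so (A1) holds. Deleting the terms $\lambda\omega_l(\phi_l-\mu)^2$ bounds $\pi$ by a multiple of a product of normal and log-gamma densities. Hence $\phi$, $\mu$, $\lambda$, $\omega$, $\log\lambda$ and $\log\omega$ have moments of all orders. The scores are polynomials in $(\phi,\mu,\lambda,\omega)$, and $W_h$ is bounded by such a polynomial, so these have all moments too.

Each reallocation is a data augmentation step, and the second stage refreshes every coordinate. The first stage reaches any prescribed partition with positive probability: the first member of each prescribed cluster opens a new cluster, and the later members join it. So $P$ has an everywhere positive transition density, and (A3) holds. Now apply Corollary 1. $\square$

By the Cramér–Wold device, the estimates for finitely many values of $h$ are jointly asymptotically normal. The delta method then gives error margins for their ratios, and in particular for Bayes factors against the parametric normal model.

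## 5 Discussion

A Gibbs sampler can lose the CLT by taking very short steps in a region of appreciable probability, or by meeting an endless sequence of ever deeper traps. Our results say that tameness rules out the second failure, and that a moment of the score controls the first. The two examples of Section 3.3 exhibit one failure each.

The verification in Section 4 involved no conditional expectations, and it is typical. For instance, take a normal prior and a likelihood that is bounded, positive, tame and locally Lipschitz, with a log-likelihood gradient of polynomial growth. The posterior then satisfies the hypotheses on the target in Corollary 1. This class includes logistic factor models, and neural network regression with piecewise linear activations and normal errors of known variance.

The results have limits. The constant in (3.1) is not explicit, so Theorem 2 justifies standard errors asymptotically but does not prescribe a run length. We have not proved that the sampler of Section 4 is geometrically ergodic. Conditions (A1)–(A3) do not imply geometric ergodicity, as Theorem 3 shows. Condition (A2) is sufficient but not necessary, since it ignores the benefit of blocking. Condition (A1) excludes hard constraints that tie several continuous coordinates together. Finally, we have not settled the boundary case $1/q+1/r=1/2$, and we do not claim that the exponent for Metropolis updates is sharp.
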